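\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,float,algorithm,algpseudocode,tcolorbox}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Te}{T_{\mathrm{escape}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Unif}{Unif}

\title{Sharp Rates for the Implicit Regularization of\\ Infinitesimally Perturbed Gradient Descent}
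\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Liang, and Fattahi showed that gradient descent with perturbations of arbitrarily small radius $\gamma$ finds an $\epsilon$-second-order stationary point near an invariant low-dimensional region in $O(\iota^4/\epsilon^2)$ iterations, if the deviation rate from the region is $O(\epsilon^2/\iota^4)$. Here $\iota$ is logarithmic in the dimension $d$ and in $1/\gamma$. We improve these bounds to $O(\iota^2/\epsilon^2)$ and $O(\epsilon^2/\iota)$, and prove that both are optimal for gradient descent with small perturbations. In particular, the dimension dependence of perturbed gradient descent is $\Theta(\log^2d)$; the previous bound was $O(\log^4d)$. For analytic objectives and compact regions, we then show that increasing radii reduce the deviation condition to a strict inequality at the saddle points, and yield linear convergence under local regularity. For over-parameterized matrix sensing with rank $r$ and condition number $\kappa$, this gives linear convergence, with an instance-dependent constant, under a restricted isometry constant $1/(25\sqrt r\min\{\kappa,r\})$. Earlier analyses require $O(1/(\sqrt r\kappa^2))$.
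\end{abstract}

\section{Introduction}

Many estimation problems ask for a sparse vector or a low-rank matrix whose sparsity or rank is unknown. A common approach is to express the unknown through more variables than necessary, and to run gradient descent (GD) on the resulting nonconvex loss $f$ from a point near the origin. Although the loss does not enforce low dimensionality, GD often finds the low-dimensional solution \cite{LMZ18,SS21}.

Ma, Liang, and Fattahi \cite{MLF25} proposed a general explanation. The low-dimensional points form an \emph{implicit region} $\cM$, which is invariant under GD but unknown to the algorithm. Their \emph{infinitesimally perturbed gradient descent} (IPGD) leaves saddle points by means of random perturbations whose radius $\gamma$ is too small to move the iterate appreciably away from $\cM$. The subsequent drift from $\cM$ is measured by a \emph{deviation rate} $R$.

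\subsection{Our Goal}
Let $\eta$ be the stepsize, $\Delta_f$ the optimality gap, and $\iota$ a logarithm of $1/\gamma$ and the problem parameters. The main theorem of \cite[Theorem 3]{MLF25} guarantees an $\epsilon$-second-order stationary point (SOSP) near $\cM$ after
\begin{equation}\label{eq:old}
O\Big(\frac{\Delta_f\,\iota^4}{\eta\epsilon^2}\Big)\ \text{iterations, provided that}\quad R=O\Big(\frac{\epsilon^2}{\Delta_f\,\iota^4}\Big).
\end{equation}
Its authors identify the condition on $R$ as their most restrictive one. Getting closer to $\cM$ requires a smaller $\gamma$, so \eqref{eq:old} gives arbitrary accuracy only when $R=0$. This raises the following question.

\begin{tcolorbox}
\emph{What is the exact cost of infinitesimal perturbations, and how large a deviation rate is compatible with implicit regularization?}
\end{tcolorbox}

\subsection{Major Challenges}
The standard escape analysis \cite{JGN17,JNG21} compares GD with the power method for the Hessian at the saddle point. The comparison error accumulates during the escape, so the argument is confined to a ball of radius proportional to $1/\iota$. This produces the factor $\iota^4$. On a larger ball, the changing Hessian can rotate an unstable vector into stable directions, and in general no spectral gap prevents it. We control this rotation by the \emph{length} of the trajectory. A power iteration never decreases the Rayleigh quotient, so the quotient can drop only by the total variation of the Hessian along the path.

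The second challenge is that an escape takes time proportional to $\log(1/\gamma)$. With $R>0$, each escape can multiply the distance to $\cM$ by a power of $1/\gamma$, and a few escapes use up the advantage of a small radius. We address this by letting the radius grow along with that distance.

\subsection{Overview of Our Contributions}

\paragraph{Escaping saddle points.} With new thresholds, IPGD finds an $\epsilon$-SOSP in $O(\Delta_f\iota^2/(\eta\epsilon^2))$ iterations (Theorem~\ref{thm:sosp}).

\paragraph{Implicit regularization.} Our main result (Theorem~\ref{thm:main}) gives the same iteration count under the hypotheses behind \eqref{eq:old}. With a polynomially smaller radius and initial distance to $\cM$, it allows $R=O(\epsilon^2/(\Delta_f\iota))$. Both bounds are optimal, even for adaptively chosen perturbations (Theorem~\ref{thm:lower}).

\paragraph{Improved convergence under additional structure.} For analytic $f$ and compact $\cM$, a variant of IPGD with increasing radii needs only that escape be faster than deviation at the saddle points (Theorem~\ref{thm:graded}). A deviation rate of order $\sqrt\epsilon$ suffices, in place of $\epsilon^2/\iota^4$. Under the strict saddle and regularity properties, the $O(\log^4(1/\epsilon))$ rate of \cite[Theorem 4]{MLF25} improves to $O(\log^2(1/\epsilon))$ for IPGD and to $O(\log(1/\epsilon))$ for the variant (Theorem~\ref{thm:linear}).

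\paragraph{Over-parameterized matrix sensing.} The variant converges linearly for every search rank under the restricted isometry property (RIP) with $\delta\le 1/(25\sqrt r\min\{\kappa,r\})$ (Theorem~\ref{thm:ms}). In particular, $\delta\le r^{-3/2}/25$ suffices for every condition number. The constants in Theorems~\ref{thm:sosp}--\ref{thm:lower} are absolute. Those for the variant come from compactness arguments and are not explicit.

\subsection{Related Work}

\paragraph{Saddle-avoiding algorithms.} For GD with isotropic perturbations, the best bound we know is $O(\log^4d/\epsilon^2)$ \cite{JGN17,JNG21}. We use the coupling and volume argument of these papers and replace their growth estimate. Methods that compute a direction of negative curvature and take a large step along it need only one factor of $\log d$, and can be accelerated \cite{AL18,ZL21}. Such steps need not respect $\cM$. Theorem~\ref{thm:lower} shows that small perturbations cannot match these methods. Earlier lower bounds include $\Omega(\log d)$ for eigenvector approximation \cite{SER17} and exponential time for unperturbed GD \cite{DJL17}. The mechanism in our example is related to delayed loss of stability in slow--fast systems \cite{Nei87}.

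\paragraph{Implicit regularization.} Over-parameterized matrix sensing from a small initialization was analyzed in \cite{LMZ18,SS21,DQJ22,Win23}. The weakest RIP condition we know in this line is $\delta=O(r^{-1/2}\kappa^{-2})$; see \cite[Theorem 2.3]{DQJ22} and \cite{Win23}. The condition for IPGD in \cite[Theorem 5]{MLF25} is $\delta=O(r^{-2}\kappa^{-5}\iota^{-4})$. Our invariant cones refine the subspace alignment conditions used in these works. Convex relaxation needs only a constant $\delta$ \cite{CP11}, but it regularizes explicitly.

\paragraph{Dynamics near critical points.} The idea that a passage near a saddle raises a small error to a power determined by a ratio of rates is familiar from noisy heteroclinic networks \cite{Bak11}. A related saddle-to-saddle picture underlies greedy low-rank learning \cite{LLL21}. Bounding the length of a trajectory by the decrease of an analytic function goes back to {\L}ojasiewicz \cite{Loj63}; see \cite{AMA05,Jos23} for discrete versions.

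\subsection{Notations}
We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, $\bB_z(s)$ for the closed ball of radius $s$ around $z$, and $\bB(s)=\bB_0(s)$. For a nonempty closed set $\cM\subseteq\bR^d$, the \emph{signal} $x^\sharp$ is a point of $\cM$ nearest to $x$, the \emph{residual} is $x^\perp=x-x^\sharp$, and $\cN(\tau)=\{x:\norm{x^\perp}\le\tau\}$. We set
\[
\Phi(x)=x-\eta\nabla f(x),\qquad \lambda(x)=-\lambda_{\min}(\nabla^2f(x)),\qquad \len_T(x)=\sum_{t<T}\norm{\Phi^{t+1}(x)-\Phi^t(x)}.
\]

\section{Main Results}

We work in the setting of \cite{MLF25}. Throughout, $f\in C^2(\bR^d)$ is bounded below and the next two assumptions are in force.

\begin{assumption}[Local smoothness]\label{as:smooth}
For some $\tau>0$, the maps $\nabla f$ and $\nabla^2f$ are Lipschitz on $\cN(\tau)$ with constants $L$ and $\rho$. The stepsize satisfies $\eta\le1/L$.
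\end{assumption}

\begin{assumption}[Closure]\label{as:closure}
If $x\in\cM$ and $0\le s\le\eta$, then $x-s\nabla f(x)\in\cM$.
\end{assumption}

A point $x$ is an \emph{$\epsilon$-SOSP} if $\norm{\nabla f(x)}\le\epsilon$ and $\lambda(x)\le\sqrt{\rho\epsilon}$. It is an \emph{$\epsilon$-$\cM$-SOSP} if also $\norm{x^\perp}\le\epsilon/L$. We denote the set of exact SOSPs in $\cM$ by $\cX_\cM$. We take $\epsilon\le L^2/\rho$, since otherwise the curvature condition is vacuous, and we let $\Delta_f$ be an upper bound on $\max\{f(x_0)-\inf f,\ \epsilon^{3/2}/\sqrt\rho\}$.

\subsection{Efficient Convergence to Approximate SOSPs}

Algorithm~\ref{alg:ipgd} is the method of \cite{MLF25}, written in rounds and without their extra GD update between rounds. We call a perturbation together with the updates of line 4 an \emph{episode}.

\begin{algorithm}[H]
\caption{IPGD}\label{alg:ipgd}
\begin{algorithmic}[1]
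\For{$k=1,2,\dots$, starting from $x=x_0$,}
\State \textbf{while} $\norm{\nabla f(x)}>G$ \textbf{do} $x\gets\Phi(x)$
\State $z_k\gets x$; \ $x\gets z_k+\xi_k$ with $\xi_k\sim\Unif(\bB(\gamma))$
\State apply $x\gets\Phi(x)$ for $\Te$ iterations
\State \textbf{if} $f(x)\ge f(z_k)-F$ \textbf{then return} $z_k$
\EndFor
\end{algorithmic}
\end{algorithm}

For a failure probability $\chi\in(0,1)$, we choose
\begin{equation}\label{eq:par}
\iota=2\log\frac{10^4\sqrt d\,\Delta_f}{\chi\epsilon\gamma},\qquad G=\epsilon,\qquad \Te=\Big\lceil\frac{2\iota}{\eta\sqrt{\rho\epsilon}}\Big\rceil,\qquad F=\frac{\epsilon}{25600\,\rho\eta\Te},
\end{equation}
with any radius satisfying
\begin{equation}\label{eq:gamma}
0<\gamma\le\min\big\{\epsilon/L,\ 10^{-6}\iota^{-1}\sqrt{\epsilon/\rho}\big\}.
\end{equation}
The numbers of perturbations and of iterations will be bounded by
\[
\bar N=10^5\,\frac{\sqrt\rho\,\Delta_f\,\iota}{\epsilon^{3/2}},\qquad \bar T=4\cdot10^5\,\frac{\Delta_f\,\iota^2}{\eta\epsilon^2}.
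\]

\begin{theorem}[Convergence to an approximate SOSP]\label{thm:sosp}
Suppose that the Lipschitz conditions hold on $\bR^d$. Under \eqref{eq:par} and \eqref{eq:gamma}, IPGD stops within $\bar T$ iterations, and its output is an $\epsilon$-SOSP with probability at least $1-\chi$.
\end{theorem}

\subsection{Implicit Regularization}

\begin{definition}[Deviation rate \cite{MLF25}]
Write $\nabla^2f(x^\sharp)=H_++H_-$ as the sum of its positive and negative semidefinite parts. Let $r(x)=-\inner{x^\perp}{(H_++3H_-)x^\perp}/\norm{x^\perp}^2$ for $x\notin\cM$, and $r(x)=0$ for $x\in\cM$. The deviation rate is $R(\tau)=\sup_{x\in\cN(\tau)}r(x)\ge0$.
\end{definition}

\begin{theorem}[Convergence to an approximate $\cM$-SOSP]\label{thm:main}
Assume \eqref{eq:par}, \eqref{eq:gamma}, and
\begin{equation}\label{eq:nu}
\nu:=\big(\norm{x_0^\perp}+\bar N\gamma\big)\exp\big(1+\tfrac12\eta R(\tau)\bar T\big)\le\min\Big\{\frac\tau2,\frac{2}{\eta\rho\bar T}\Big\}.
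\end{equation}
Then IPGD stops within $\bar T$ iterations, all its iterates lie in $\cN(\nu)$, and its output is an $\epsilon$-SOSP with probability at least $1-\chi$.

In particular, let $\tau\ge\epsilon/L$ and $\nu_*=\min\{\epsilon/(2L),2/(\eta\rho\bar T)\}$. Then \eqref{eq:nu} holds, and the output is an $\epsilon$-$\cM$-SOSP with probability at least $1-\chi$, in each of the following cases:
\begin{enumerate}
\item[(a)] $R(\tau)\le2/(\eta\bar T)$ and $\norm{x_0^\perp}+\bar N\gamma\le\nu_*/8$;
\item[(b)] $R(\tau)\le10^{-6}\dfrac{\epsilon^2}{\Delta_f\,\iota}$, \ $\norm{x_0^\perp}\le\bar N\gamma$, \ and \ $600\bar N\Big(\dfrac{\sqrt d\,\Delta_f\,\gamma}{\chi\epsilon}\Big)^{1/2}\le\nu_*$.
\end{enumerate}
\end{theorem}

Case (a) is \cite[Theorem 3]{MLF25} with $\iota^4$ replaced by $\iota^2$. The last condition in case (b) holds for a radius that is inverse polynomial in the problem parameters, so $\iota$ remains logarithmic.

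To state the lower bounds, call $x_{t+1}=\Phi(x_t+\xi_t)$ a \emph{$\gamma$-perturbed GD sequence} if the norms $\norm{\xi_t}$ sum to at most $\gamma$ over any $\lceil1/(\eta\sqrt{\rho\epsilon})\rceil$ consecutive indices. The sequence \emph{visits} the points $x_t$ and $x_t+\xi_t$. The perturbations may be chosen with full knowledge of $f$. This covers IPGD with any $G$ and $F$ and any $\Te\ge1/(\eta\sqrt{\rho\epsilon})$.

\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $d\ge5$, $\epsilon\le cL^2/\rho$, $\Delta_f\ge C\epsilon^{3/2}/\sqrt\rho$, and $\Lambda:=\log(\sqrt{\epsilon/\rho}/\gamma)\ge C$. There exist a function $f$ of the first five coordinates and a hyperplane $\cM\ni0$ that satisfy Assumptions~\ref{as:smooth} and~\ref{as:closure} with $\tau=\infty$ and $R(\infty)\le C\epsilon^2/(\Delta_f\Lambda)$, such that for every $\eta\le1/L$:
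\begin{enumerate}
\item[(a)] No $\gamma$-perturbed GD sequence from $x_0=0$ visits an $\epsilon$-SOSP within $c\Delta_f\Lambda^2/(\eta\epsilon^2)$ iterations.
\item[(b)] If $\bar N\gamma\le\sqrt{\epsilon/\rho}$, there is an $x_0$ with $\norm{x_0^\perp}\le\bar N\gamma$ from which no such sequence ever visits an $\epsilon$-$\cM$-SOSP, although one exists.
\end{enumerate}
Both initial points satisfy $f(x_0)-\inf f\le\Delta_f$.
\end{theorem}

\paragraph{Dependence on the radius.} In both cases of Theorem~\ref{thm:main} we have $\bar N\gamma\le\sqrt{\epsilon/\rho}$, and hence $\iota=O(\Lambda+\log(d/\chi))$. For fixed $d$ and $\chi$, the iteration count and the deviation bound in case (b) are therefore optimal up to constant factors.

\paragraph{Dependence on the dimension.} For $\xi\sim\Unif(\bB(\gamma))$, the spherical cap bound gives $\bP(|\xi_i|>u\gamma)\le2e^{-du^2/2}$. The first five coordinates of $\xi$ thus have norm at most $\gamma d^{-1/4}$, except with probability $10e^{-\sqrt d/10}$. Apply part (a) with this radius, take a union bound over the perturbations, and let $d\to\infty$ with the other parameters fixed. With probability tending to one, IPGD with any radius at most $\gamma$ needs $\Omega(\log^2d)$ iterations. The same argument applies to the perturbed GD of \cite{JGN17}.

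\subsection{Improved Convergence with Additional Structures}

The function in Theorem~\ref{thm:lower} depends on $\gamma$. For a fixed analytic function, only the deviation near critical points matters.

\begin{definition}[Local deviation rate]\label{def:mu}
For a critical point $p\in\cM$, let $\mu(p)$ be the infimum of all $\mu\ge0$ for which there are a neighborhood $U$ of $p$ and a constant $A\ge1$ such that $\norm{\Phi^t(x)^\perp}\le A(1+\eta\mu)^t\norm{x^\perp}$ whenever $x,\dots,\Phi^{t-1}(x)\in U$.
\end{definition}

Lemma~\ref{lem:step} below gives $\mu(p)\le R(\tau)/2$ and $\mu(p)\le\max\{\lambda(p),0\}$. We define \emph{graded IPGD} as Algorithm~\ref{alg:ipgd} with two changes:
\begin{itemize}
\item Round $k$ uses radius $\gamma_k$, where $\gamma_{k+1}=\gamma_k^\theta$ and $\gamma_1,\theta\in(0,1)$.
\item The episode ends as soon as $f(x)<f(z_k)-F$, or else after $T_k=\lceil4\log(1/\gamma_k)/(\eta\sqrt{\rho\epsilon})\rceil$ iterations.
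\end{itemize}

\begin{theorem}[Convergence of graded IPGD]\label{thm:graded}
Let $f$ be real analytic, $\cM$ compact, and $x_0\in\cM$. Fix $\epsilon$ and suppose that
\begin{equation}\label{eq:star}
\mu(p)<\lambda(p)\quad\text{at every critical point $p\in\cM$ with }\lambda(p)\ge\sqrt{\rho\epsilon}/10.
\end{equation}
For all sufficiently small $G,F,\theta>0$ there is a constant $C$ such that, for all $\nu,\chi\in(0,1/2]$, graded IPGD with $\gamma_1=(\nu\chi)^C$ does the following with probability at least $1-\chi$: it stays in $\cN(\nu)$ and returns an $\epsilon$-SOSP within $O(\log(1/(\nu\chi)))$ iterations. The constants may depend on everything except $\nu$ and $\chi$.
\end{theorem}

Condition \eqref{eq:star} holds whenever $R(\tau)<\sqrt{\rho\epsilon}/5$. Its non-strict version always holds, and strictness cannot be dropped. For example, take $f(x)=(\norm x^2-1)^2$ on $\bR^2$, $\cM=[-1,1]\times\{0\}$, $x_0=0$, and a small $\epsilon$. The law of the output is rotation invariant, so it is an $\epsilon$-SOSP in $\cN(\nu)$ with probability $O(\nu)$.

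We next add the two landscape properties used in \cite{MLF25}.

\begin{assumption}[$\cM$-strict saddle and $\cM$-regularity properties]\label{as:land}
There are $\bar\epsilon_g,\bar\epsilon_H,\alpha,\beta,\zeta>0$ such that the following holds for all $x\in\cM$. If $\dist(x,\cX_\cM)>\zeta$, then $\norm{\nabla f(x)}\ge\bar\epsilon_g$ or $\lambda(x)\ge\bar\epsilon_H$. Otherwise a nearest point $x^\star\in\cX_\cM$ satisfies
\[
\inner{\nabla f(x)}{x-x^\star}\ge\frac\alpha2\norm{x-x^\star}^2+\frac1{2\beta}\norm{\nabla f(x)}^2.
\]
\end{assumption}

For a final accuracy $\epsilon\le\zeta$, \emph{(graded) IPGD+} runs (graded) IPGD with the fixed tolerance $\bar\epsilon=\frac14\min\{\bar\epsilon_g,\bar\epsilon_H^2/\rho,L^2/\rho\}$. It then applies $T'=\lceil\frac2{\eta\alpha}\log(2\zeta/\epsilon)\rceil$ GD updates to the output.

\begin{theorem}[Global convergence of IPGD+]\label{thm:linear}
Let Assumption~\ref{as:land} hold, $\eta\le1/\max\{\alpha,\beta,L\}$, and $x_0\in\cM$. Fix $\chi\le1/2$. For all sufficiently small $\epsilon$, each of the following methods outputs a point within distance $\epsilon$ of $\cX_\cM$ with probability at least $1-\chi$.
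\begin{enumerate}
\item[(a)] IPGD+ with $\gamma=\epsilon^3$, provided that $R(\tau)\le10^{-6}\bar\epsilon^2/(\Delta_f\iota)$. It takes $O(\Delta_f\iota^2/(\eta\bar\epsilon^2))+T'$ iterations, where $\iota=\Theta(\log(1/\epsilon))$ is given by \eqref{eq:par} with tolerance $\bar\epsilon$.
\item[(b)] Graded IPGD+, provided that the hypotheses of Theorem~\ref{thm:graded} hold with tolerance $\bar\epsilon$. With the parameters of that theorem for a suitable $\nu=\Theta(\epsilon)$, it takes $O(\log(1/\epsilon))$ iterations.
\end{enumerate}
\end{theorem}

\section{Establishing Convergence to an Approximate SOSP}

We first collect the one-step estimates. Part (ii) is essentially \cite[Proposition 1]{MLF25}.

\begin{lemma}\label{lem:step}
Let $x\in\cN(\tau/2)$.
\begin{enumerate}
\item[(i)] The segment $[x,\Phi(x)]$ lies in $\cN(2\norm{x^\perp})$, and $f(x)-f(\Phi(x))\ge\frac1{2\eta}\norm{\Phi(x)-x}^2$.
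\item[(ii)] $\norm{\Phi(x)^\perp}\le\big(1+\eta\min\{r(x)/2,\lambda(x^\sharp)\}+\frac12\eta\rho\norm{x^\perp}\big)\norm{x^\perp}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le s\le\eta$, the point $x-s\nabla f(x)$ is within $2\norm{x^\perp}$ of $x^\sharp-s\nabla f(x^\sharp)\in\cM$. The usual descent lemma therefore applies on the segment, which proves (i). For (ii), let $H=\nabla^2f(x^\sharp)$. Taylor's theorem gives
\[
\norm{\Phi(x)^\perp}\le\norm{\Phi(x)-\Phi(x^\sharp)}\le\norm{(I-\eta H)x^\perp}+\tfrac12\eta\rho\norm{x^\perp}^2.
\]
Since $\eta\norm H\le1$, we have $\norm{I-\eta H}=1+\eta\lambda(x^\sharp)$ and $(I-\eta H)^2\preceq I-\eta(H_++3H_-)$. Now use $\sqrt{1+a}\le1+a/2$.
\end{proof}

The next proposition is the main tool of the paper. The length $\ell$ in it does not have to shrink as $T$ grows.

\begin{proposition}[Short trajectories are unlikely]\label{prop:escape}
Let $0<\gamma\le\ell\le\lambda(z)/(80\rho)$ and $T\ge1$. Suppose that $\Phi^t(\bB_z(\gamma))\cap\bB_z(26\ell)\subseteq\cN(\tau)$ for $0\le t\le T$. Then, for $\xi\sim\Unif(\bB(\gamma))$,
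\[
\bP\big(\len_T(z+\xi)\le\ell\big)\le\frac{8\ell\sqrt d}{\gamma}\big(1+\eta(\lambda(z)-2\rho\ell)\big)^{-T}.
\]
\end{proposition}

We deduce Theorem~\ref{thm:sosp} first. Call a point \emph{reachable} if it can be obtained from $x_0$ by at most $\bar T$ GD updates and at most $\bar N$ displacements of norm at most $\gamma$, in any order.

\begin{proof}[Proof of Theorem~\ref{thm:sosp}]
We prove the conclusion under the weaker hypothesis that all reachable points lie in $\cN(\tau/2)$. The theorem is the case $\cM=\bR^d$.

Let $\ell=\sqrt{\epsilon/\rho}/80$. Since $\iota\ge1$ and $\eta\sqrt{\rho\epsilon}\le1$,
\[
\Te\le\frac{3\iota}{\eta\sqrt{\rho\epsilon}},\qquad F=\frac{\ell^2}{4\eta\Te}\ge\frac{\epsilon^{3/2}}{76800\sqrt\rho\,\iota}.
\]
Lemma~\ref{lem:step} applies as long as the budgets $\bar T$ and $\bar N$ are respected. Each update in line 2 lowers $f$ by at least $\eta\epsilon^2/2$. Each episode after which the algorithm continues lowers it by more than $F$. There are thus at most $2\Delta_f/(\eta\epsilon^2)$ such updates and $\Delta_f/F$ such episodes. Because
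\[
1+\Delta_f/F\le\bar N\quad\text{and}\quad1+2\Delta_f/(\eta\epsilon^2)+\bar N\Te\le\bar T,
\]
the next update or episode always fits within both budgets. Hence IPGD stops within them.

Condition on the history up to a point $z=z_k$ with $\lambda(z)>\sqrt{\rho\epsilon}$. By \eqref{eq:gamma}, the perturbation raises $f$ by at most $\epsilon\gamma+L\gamma^2/2\le F$. If $z$ is returned, the GD updates of the episode lower $f$ by at most $2F$. Lemma~\ref{lem:step}(i) and Cauchy--Schwarz then give $\len_{\Te}(z+\xi_k)\le\sqrt{4\eta\Te F}=\ell$. By Proposition~\ref{prop:escape} and the inequality
\begin{equation}\label{eq:log}
1+\tfrac{39}{40}a\ge e^{a/2}\qquad(0\le a\le1),
\end{equation}
this has probability at most $8\ell\sqrt d\,e^{-\iota}/\gamma$. A union bound over the rounds shows that the output fails to be an $\epsilon$-SOSP with probability at most
\[
\bar N\,\frac{8\ell\sqrt d}\gamma e^{-\iota}=\frac{10^4\sqrt d\,\Delta_f}{\epsilon\gamma}\,\iota e^{-\iota}=\chi\,\iota e^{-\iota/2}\le\chi.\qedhere
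\]
\end{proof}

The proof of Proposition~\ref{prop:escape} uses a time-varying form of the classical monotonicity of the Rayleigh quotient in the power method.

\begin{lemma}\label{lem:rayleigh}
Let $B_0,\dots,B_{T-1}$ be positive semidefinite, $\norm{w_0}=1$, and $w_{t+1}=B_tw_t$. If
\[
q:=\inner{w_0}{B_0w_0}-\sum_{t<T-1}\norm{B_{t+1}-B_t}>0,
\]
then $\norm{w_{t+1}}\ge q\norm{w_t}$ for all $t<T$.
\end{lemma}

\begin{proof}
Let $B\succeq0$, let $u$ be a unit vector, and put $m_j=\inner u{B^ju}$. Suppose $m_1>0$. Cauchy--Schwarz gives $m_1^2\le m_2$ and $m_2^2\le m_1m_3$. Hence $\norm{Bu}\ge m_1$, and the Rayleigh quotient of $B$ at $Bu$ is $m_3/m_2\ge m_1$. By induction, the quotients $q_t=\inner{w_t}{B_tw_t}/\norm{w_t}^2$ are defined and satisfy $q_{t+1}\ge q_t-\norm{B_{t+1}-B_t}$. Thus $q_t\ge q$ and $\norm{w_{t+1}}\ge q_t\norm{w_t}\ge q\norm{w_t}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:escape}]
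Write $\lambda=\lambda(z)$, and let $v$ be a unit eigenvector of $\nabla^2f(z)$ with eigenvalue $-\lambda$. Let $\mathcal S=\{x\in\bB_z(\gamma):\len_T(x)\le\ell\}$, and suppose that $x$ and $x+\omega v$ belong to $\mathcal S$, with $\omega>0$. Both trajectories stay in $\bB_z(2\ell)$ up to time $T$.

Put $x_t=\Phi^t(x)$, $B_t=I-\eta\nabla^2f(x_t)\succeq0$, $w_0=v$, $w_{t+1}=B_tw_t$, and $a_t=\norm{w_t}$. We have $\inner v{B_0v}\ge1+\eta(\lambda-\rho\gamma)$ and $\sum_t\norm{B_{t+1}-B_t}\le\eta\rho\ell$. Lemma~\ref{lem:rayleigh} and the Lipschitz conditions give
\begin{equation}\label{eq:growth}
a_{t+1}\ge\big(1+\eta(\lambda-2\rho\ell)\big)a_t,\qquad\norm{B_t}\le\min\{2,\,1+\eta(\lambda+2\rho\ell)\}.
\end{equation}

We claim that $\omega a_T\le8\ell$. If not, let $t_*\le T$ be the first index with $\omega a_{t_*}>8\ell$. Since $\omega\le2\ell$ and $a_{t+1}\le2a_t$, we have $\omega a_t\le16\ell$ for $t\le t_*$. For $s\in[0,\omega]$, define $x_t(s)=\Phi^t(x+sv)$ and $e_t(s)=\partial_sx_t(s)-w_t$. We show by induction that
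\begin{equation}\label{eq:ind}
\norm{e_t(s)}\le\frac{\omega a_t^2}{32\ell}\le\frac{a_t}2\qquad(t\le t_*,\ 0\le s\le\omega).
\end{equation}
We have $e_0=0$. If \eqref{eq:ind} holds at $t<t_*$, then $\norm{\partial_sx_t(s)}\le\frac32a_t$ and $\norm{x_t(s)-x_t}\le\frac32\omega a_t\le24\ell$. In particular, $x_t(s)\in\cN(\tau)$. The chain rule gives
\[
e_{t+1}(s)=B_te_t(s)-\eta\big(\nabla^2f(x_t(s))-\nabla^2f(x_t)\big)\partial_sx_t(s).
\]
The last term has norm at most $\frac94\eta\rho\omega a_t^2$. By \eqref{eq:growth} and $\lambda\ge78\rho\ell$,
\[
\norm{e_{t+1}(s)}\le\big(1+\eta(\lambda+74\rho\ell)\big)\frac{\omega a_t^2}{32\ell}\le\big(1+2\eta(\lambda-2\rho\ell)\big)\frac{\omega a_t^2}{32\ell}\le\frac{\omega a_{t+1}^2}{32\ell}.
\]
This proves \eqref{eq:ind}. Integrating over $s$ yields $\norm{x_{t_*}(\omega)-x_{t_*}}\ge\omega a_{t_*}/2>4\ell$. Two points of $\bB_z(2\ell)$ cannot be this far apart, so the claim holds.

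Consequently, every line parallel to $v$ meets $\mathcal S$ in a set of diameter at most $8\ell(1+\eta(\lambda-2\rho\ell))^{-T}$. The ratio of the volumes of the $(d-1)$- and $d$-dimensional balls of radius $\gamma$ is at most $\sqrt d/\gamma$. Fubini's theorem finishes the proof.
\end{proof}

\section{Establishing Implicit Regularization and Its Limits}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the sequence of operations leading to a reachable point. A displacement increases the residual norm by at most $\gamma$. While that norm is at most $\nu$, Lemma~\ref{lem:step}(ii) and \eqref{eq:nu} show that a GD update multiplies it by at most $\exp(\frac12\eta R(\tau)+1/\bar T)$. By induction, after $t\le\bar T$ updates and $n\le\bar N$ displacements it is at most
\[
\big(\norm{x_0^\perp}+n\gamma\big)\exp\big(\tfrac12\eta R(\tau)t+t/\bar T\big)\le\nu.
\]
All reachable points thus lie in $\cN(\nu)\subseteq\cN(\tau/2)$, and the proof of Theorem~\ref{thm:sosp} applies.

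In case (a), $\nu\le e^2\nu_*/8\le\nu_*$. In case (b), $\frac12\eta R(\tau)\bar T\le\iota/4$, so
\[
\nu\le2e\bar N\gamma e^{\iota/4}=200e\,\bar N\Big(\frac{\sqrt d\,\Delta_f\,\gamma}{\chi\epsilon}\Big)^{1/2}\le\nu_*.\qedhere
\]
\end{proof}

For the lower bound we build a valley with slope of order $1/\Lambda$. Every point of its floor has an unstable transverse direction, but this direction becomes stable before a perturbation along it has had time to grow.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Construction.} For $D\ge1$ and $g,b\in(0,1]$, define
\[
h(s,y_1,y_2,y_3,w)=-D\sin\frac{gs}D+\sum_{j=1}^3a_j(s)(1-\cos y_j)+b\cos w,\qquad a_j(s)=\frac14+\cos\Big(s+\frac{2\pi j}3\Big).
\]
The gradient and Hessian of $h$ are $B$-Lipschitz for an absolute constant $B\ge1$. Set
\[
W=8B\sqrt{\epsilon/\rho},\quad D=\frac{\Delta_f}{64\sqrt{\rho\epsilon}\,W^2},\quad g=\frac{20}\Lambda,\quad b=\frac{3200}{D\Lambda},\quad f(x)=8\sqrt{\rho\epsilon}\,W^2h(x/W),
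\]
where $h$ ignores any further coordinates. For suitable $c$ and $C$, we have $D\ge1$, $g\le1$ and $b\le1/8$, and $f$ has the required Lipschitz constants. The hyperplane $\cM=\{w=0\}$ satisfies Assumption~\ref{as:closure}, and $R(\infty)=24b\sqrt{\rho\epsilon}=O(\epsilon^2/(\Delta_f\Lambda))$. Our initial points will have $s=0$ and $y=0$. At such points $h-\inf h\le D+7\le8D$, so $f(x_0)-\inf f\le\Delta_f$.

Let $(s_t,y_t,w_t)$ be the first five coordinates of $(x_t+\xi_t)/W$. They follow GD on $h$ with stepsize $\hat\eta=8\eta\sqrt{\rho\epsilon}\le1/2$ and perturbations $\hat\xi_t=\xi_t/W$. The norms $\norm{\hat\xi_t}$ sum to at most $\hat\gamma:=e^{-\Lambda}$ over any $\lceil8/\hat\eta\rceil$ consecutive indices. Put
\[
T_0=\frac{D}{2\hat\eta g^2}=\frac{D\Lambda^2}{800\hat\eta}=\Theta\Big(\frac{\Delta_f\Lambda^2}{\eta\epsilon^2}\Big).
\]
In what follows, implied constants are absolute and $\Lambda$ is sufficiently large.

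\emph{Part (a).} We show by induction on $t\le T_0$ that $|y_{j,t}|\le\hat\gamma^{1/2}$ for all $j$. Suppose that this holds before time $t$. For $i<t$,
\[
s_{i+1}=s_i+\hat\eta v(s_i)+e_i,\qquad v(s)=g\cos(gs/D),\qquad|e_i|\le\tfrac32\hat\eta\hat\gamma+\norm{\hat\xi_{i+1}}.
\]
Any $m$ consecutive terms $|e_i|$ sum to at most $\hat\gamma(1+3m\hat\eta)$. Up to time $t$, all points $s_i$ and all intermediate points $s_i+\hat\eta v(s_i)$ therefore have absolute value at most $\hat\eta gT_0+\hat\gamma(2+3\hat\eta T_0)\le D/g$. On $[-D/g,D/g]$ we have $g/2\le v\le g$ and $|v'|,|v''|\le g^2$.

Fix $j$ and let $\psi(s)=\sin(s+2\pi j/3)/v(s)$. On the same interval, $|\psi|\le2/g$, both $\psi'$ and $\psi''$ are $O(1/g)$, and $\psi'(s)v(s)=\cos(s+2\pi j/3)+O(g)$. Taylor's theorem gives
\[
\psi(s_{i+1})-\psi(s_i)=\hat\eta\cos(s_i+2\pi j/3)+O(\hat\eta g+|e_i|/g).
\]
Summing over any $m$ consecutive indices below $t$, we obtain
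\begin{equation}\label{eq:avg}
\Big|\hat\eta\sum_i\cos(s_i+2\pi j/3)\Big|\le\frac4g+O\Big(m\hat\eta g+\frac{\hat\gamma(1+m\hat\eta)}g\Big)\le\frac5g+\frac{m\hat\eta}{16}.
\end{equation}
The unperturbed update of $y_j$ is $y_j-\hat\eta a_j(s)\sin y_j$. Since $|a_j|\le5/4$ and $|y-\sin y|\le|y|^3/6$,
\[
|y_{j,i+1}|\le\exp\big(-\hat\eta(a_j(s_i)-\hat\gamma)\big)|y_{j,i}|+\norm{\hat\xi_{i+1}}.
\]
By \eqref{eq:avg}, a product of $m$ consecutive exponential factors is at most $\exp(5/g-m\hat\eta/8)$. Grouping the perturbations into blocks of $\lceil8/\hat\eta\rceil$ indices gives
\[
|y_{j,t}|\le e^{5/g}\sum_{i\le t}e^{-(t-i)\hat\eta/8}\norm{\hat\xi_i}\le e^{\Lambda/4}\hat\gamma\sum_{k\ge0}e^{-k}\le2e^{-3\Lambda/4}\le\hat\gamma^{1/2}.
\]
This completes the induction.

Every point visited up to time $T_0$ thus has $|y_j|\le1/2$ for all $j$. For every $s$, some $j$ satisfies $a_j(s)\le-1/4$. Then $\partial^2_{y_j}h=a_j(s)\cos y_j<-1/8$, so $\lambda(x)>\sqrt{\rho\epsilon}$ at the visited point $x$. The argument holds for any initial value of $w$.

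\emph{Part (b).} Let $u_*=2\hat\gamma/b$ and start at $w=2u_*$. Since $\Lambda\le\iota$, we have $\norm{x_0^\perp}=2u_*W=BD\Lambda\gamma/100\le\bar N\gamma$. This also gives $u_*\le1/4$. Put $u_t=\dist(w_t,2\pi\mathbb Z)$ and $q=1+\hat\eta b/2$. The map $w\mapsto w+\hat\eta b\sin w$ is odd and increasing, commutes with translation by $2\pi$, and fixes $0$ and $\pi$. As $\sin u\ge u/2$ on $[0,1]$, it follows that
\[
u_{t+1}\ge q\min\{u_t,1\}-\norm{\hat\xi_{t+1}}.
\]
Grouping into blocks and using Bernoulli's inequality, we have for every $t_0$
\[
\sum_{i\ge0}q^{-i}\norm{\hat\xi_{t_0+i}}\le\hat\gamma\sum_{k\ge0}(1+4b)^{-k}\le u_*.
\]
If $u_{t_0}\ge1$ for some $t_0<t$, unrolling the recursion from the last such index gives $u_t\ge1-u_*\ge3/4$. Otherwise, unrolling from the start gives $u_t\ge q^tu_*\ge\exp(\hat\eta bt/4-\Lambda)$. Since $\hat\eta bT_0/4=\Lambda$, in both cases $u_t\ge3/4$ for $t\ge T_0$.

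Points visited from time $T_0$ onward are therefore at distance at least $W/2>\epsilon/L$ from $\cM$, and earlier points are not $\epsilon$-SOSPs. Finally, the restriction of $f$ to $\cM$ has an $\epsilon$-SOSP by Theorem~\ref{thm:sosp}. It is an $\epsilon$-$\cM$-SOSP of $f$ because $b\le1/8$.
\end{proof}

\section{Establishing Improved Convergence with Additional Structures}

Analyticity enters only through the following standard consequence of the {\L}ojasiewicz inequality (compare \cite{AMA05,Jos23}). We may assume $\tau<\infty$.

\begin{lemma}\label{lem:length}
Let $f$ be real analytic and $\cM$ compact. For every $\ell>0$ and all sufficiently small $F>0$, the following holds for all $x$ and $t$. If $x,\dots,\Phi^{t-1}(x)\in\cN(\tau/2)$ and $f(x)-f(\Phi^t(x))\le2F$, then $\len_t(x)\le\ell$.
\end{lemma}

\begin{proof}
The {\L}ojasiewicz inequality \cite{Loj63} states that every point $p$ has a neighborhood on which $|f-f(p)|^{\vartheta_p}\le C_p\norm{\nabla f}$, for some $\vartheta_p\in(0,1)$ and $C_p>0$. Cover $\cN(\tau)$ by finitely many such neighborhoods, and let $\phi(a)=\sum_pC_p|a-f(p)|^{-\vartheta_p}$. Then $\phi$ is locally integrable, and $\phi(f(x))\norm{\nabla f(x)}\ge1$ at each noncritical $x\in\cN(\tau)$.

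Let $x\in\cN(\tau/2)$, $g=\nabla f(x)\ne0$, and $x(s)=x-s\eta g$ for $s\in[0,1]$. This segment lies in $\cN(\tau)$, so $\norm{\nabla f(x(s))-g}\le s\norm g$. Hence $f(x(s))$ is nonincreasing, and for $s\le1/2$,
\[
-\frac d{ds}f(x(s))\ge\frac\eta2\norm g^2\ge\frac\eta3\norm g\,\norm{\nabla f(x(s))}.
\]
Multiplying by $\phi(f(x(s)))$ and integrating gives $\eta\norm g\le6\int_{f(\Phi(x))}^{f(x)}\phi$. Thus $\len_t(x)$ is at most six times the integral of $\phi$ over an interval of length at most $2F$ in a fixed bounded range. This tends to zero uniformly as $F\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graded}]
\emph{Choice of constants.} Let $\lambda_0=\sqrt{\rho\epsilon}$. Call a critical point $p\in\cM$ \emph{steep} if $\lambda(p)\ge\lambda_0/10$. For steep $p$, choose $\mu(p)<\mu_p<\lambda_p<\lambda(p)$. For the others, put $\mu_p=\lambda_0/8>\mu(p)$. Let $U_p$ and $A_p$ be given by Definition~\ref{def:mu} for the rate $\mu_p$. Choose $0<\ell_p\le\lambda_0/(20\rho)$ with $\bB_p(3\ell_p)\subseteq U_p$ and, for steep $p$, with $3\rho\ell_p\le\lambda(p)-\lambda_p$.

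The interiors of finitely many balls $\bB_p(\ell_p)$ cover the critical points in $\cM$. From now on, $p$ ranges over their centers. By compactness, for small $G\le\epsilon$ and $\nu_0\le\tau/4$, these balls contain every $z\in\cN(\nu_0)$ with $\norm{\nabla f(z)}\le G$. Let $A=\max_pA_p$ and
\[
\ell=\min\big\{\textstyle\min_p\ell_p,\ \lambda_0/(1600\rho),\ \tau/60\big\}.
\]
Take $F$ from Lemma~\ref{lem:length}, and take $\theta\le1/4$ so small that
\begin{equation}\label{eq:theta}
(1+\theta)\log(1+\eta\mu_p)\le(1-2\theta)\log(1+\eta\lambda_p)\quad\text{for all steep }p.
\end{equation}

\emph{One episode.} Suppose that $\norm{z_k^\perp}\le\gamma_k\le\min\{\nu_0,\ell\}$ and $G\gamma_k+L\gamma_k^2/2\le F$. Choose $p$ with $z_k\in\bB_p(\ell_p)$. The perturbation raises $f$ by at most $F$. By Lemma~\ref{lem:length} and induction, as long as $f\ge f(z_k)-F$, the trajectory has length at most $\ell$ and lies in $\bB_{z_k}(2\ell)\subseteq U_p\cap\cN(\tau/2)$. After $t$ updates of the episode, including the last one, the residual norm is therefore at most $2A\gamma_k(1+\eta\mu_p)^t$. Also $\bB_{z_k}(26\ell)\subseteq\cN(\tau)$, as Proposition~\ref{prop:escape} requires.

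If $p$ is not steep, then $t\le T_k$ gives $(1+\eta\mu_p)^t\le2\gamma_k^{-1/2}\le2\gamma_k^{2\theta-1}$. If $p$ is steep, then $\lambda(z_k)\ge\lambda_0/20\ge80\rho\ell$ and $\lambda(z_k)-2\rho\ell\ge\lambda_p$. By Proposition~\ref{prop:escape}, except with probability $8\ell\sqrt d\,\gamma_k^\theta$, the episode lasts at most
\[
\Big\lceil\frac{(1+\theta)\log(1/\gamma_k)}{\log(1+\eta\lambda_p)}\Big\rceil
\]
iterations. Then \eqref{eq:theta} again gives $(1+\eta\mu_p)^t\le2\gamma_k^{2\theta-1}$. In both cases, the residual norm stays below $4A\gamma_k^{2\theta}$ throughout the episode. Moreover, if $\lambda(z_k)>\lambda_0$, then Proposition~\ref{prop:escape} with $T=T_k$ and \eqref{eq:log} show that $z_k$ is returned with probability at most $8\ell\sqrt d\,\gamma_k$.

\emph{All episodes.} While the iterates stay in $\cN(\nu_0)$, there are fewer than $n_0=\lceil2\Delta_f/(\eta G^2)\rceil+1$ updates in line 2 and at most $n_1=\lceil\Delta_f/F\rceil+1$ rounds. These numbers do not depend on $\nu$ or $\chi$. The radii increase, and $\gamma_{n_1+1}=(\nu\chi)^{C\theta^{n_1}}$. We can thus choose $C$, independently of $\nu$ and $\chi$, so that $\gamma_{n_1+1}$ meets the smallness conditions of the previous step and
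\[
\gamma_{n_1+1}\le\min\Big\{\nu,\ \frac1{2^{n_0+2}A},\ \frac\chi{16n_1\ell\sqrt d}\Big\}.
\]
We have $z_1\in\cM$. Each update in line 2 at most doubles the residual norm, by Lemma~\ref{lem:step}(i). So if $\norm{z_k^\perp}\le\gamma_k$ and neither exceptional event occurs in episode $k$, all residual norms up to and including that of $z_{k+1}$ are at most
\[
2^{n_0+2}A\gamma_k^{2\theta}=2^{n_0+2}A\gamma_{k+1}^2\le\gamma_{k+1}.
\]
By induction and a union bound, the algorithm stays in $\cN(\nu)$ and returns an $\epsilon$-SOSP, except with probability $16n_1\ell\sqrt d\,\gamma_{n_1+1}\le\chi$. It uses at most $n_0+n_1T_1=O(\log(1/(\nu\chi)))$ iterations.
\end{proof}

The final GD phase needs no condition on the deviation rate, because the Hessian is almost positive semidefinite near $\cX_\cM$.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let
\[
\nu=e^{-1-2\rho\zeta/\alpha}\,\nu_1,\qquad\nu_1=\min\Big\{\frac\epsilon2,\ \tau,\ \frac1{\eta\rho T'},\ \frac{\bar\epsilon_g}{4L},\ \frac{\bar\epsilon_H}{4\rho}\Big\},
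\]
so that $\nu=\Theta(\epsilon)$ as $\epsilon\to0$. With probability at least $1-\chi$, the first phase returns an $\bar\epsilon$-SOSP $z\in\cN(\nu)$ within the stated time. In case (b), this is Theorem~\ref{thm:graded}. In case (a), it follows from Theorem~\ref{thm:main}, whose proof bounds the left side of \eqref{eq:nu} by $O(\epsilon^{3/2}\log(1/\epsilon))$.

The Lipschitz conditions give $\norm{\nabla f(z^\sharp)}\le\bar\epsilon_g/2$ and $\lambda(z^\sharp)\le3\bar\epsilon_H/4$. Hence $\dist(z^\sharp,\cX_\cM)\le\zeta$. Let $y_t=\Phi^t(z^\sharp)\in\cM$ and $d_t=\dist(y_t,\cX_\cM)$. Expanding the square and using Assumption~\ref{as:land} with $\eta\le1/\beta$ gives $d_{t+1}^2\le(1-\eta\alpha)d_t^2$. Therefore $d_{T'}\le\epsilon/2$ and $\sum_td_t\le2\zeta/(\eta\alpha)$.

Let $b_t=\norm{\Phi^t(z)-y_t}$. If $b_t\le\tau$, then $\lambda\le\rho(d_t+b_t)$ on the segment from $y_t$ to $\Phi^t(z)$, and so $b_{t+1}\le(1+\eta\rho(d_t+b_t))b_t$. Induction gives $b_t\le\nu\exp(2\rho\zeta/\alpha+t/T')\le\nu_1$ for $t\le T'$. The output is within $d_{T'}+b_{T'}\le\epsilon$ of $\cX_\cM$.
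\end{proof}

\section{Application: Over-parameterized Matrix Sensing}

Let $\Theta^\star\in\bR^{n\times n}$ be positive semidefinite of rank $r<n$, with nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$ and condition number $\kappa=\sigma_1/\sigma_r$. Let $\cA$ be a linear map on symmetric matrices. For a search rank $r'\ge r$, consider
\[
f(X)=\tfrac14\norm{\cA(XX^\top-\Theta^\star)}^2,\qquad X\in\bR^{n\times r'},
\]
and let $\cX^\star=\{X:XX^\top=\Theta^\star\}$. Distances are measured in the Frobenius norm. The map $\cA$ satisfies \emph{$(\delta,k)$-RIP} if $\big|\norm{\cA(\Theta)}^2-\norm\Theta_F^2\big|\le\delta\norm\Theta_F^2$ for all symmetric $\Theta$ of rank at most $k$.

\begin{theorem}\label{thm:ms}
Suppose that $\cA$ satisfies $(\delta,2r+1)$-RIP with
\[
\delta\le\frac1{25\sqrt r\,\min\{\kappa,r\}}.
\]
Fix $r'\ge r$, $\chi\le1/2$, and a sufficiently small stepsize. For all small $\epsilon$, graded IPGD+ started at $X_0=0$ outputs, with probability at least $1-\chi$, a point within distance $\epsilon$ of $\cX^\star$ after $O(\log(1/\epsilon))$ iterations. The stepsize, the parameters $G,F,\theta$, and the implied constant depend on the instance but not on $\epsilon$.
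\end{theorem}

We verify the hypotheses of Theorem~\ref{thm:linear}(b). Work in a basis in which $\Theta^\star$ is diagonal with decreasing entries. Put $m=\min\{\kappa,r\}$, $\sigma_{r+1}=0$, $g_k=\sigma_k-\sigma_{k+1}$, and
\[
\Delta=\Theta^\star-XX^\top,\qquad S=\cA^*\cA(\Delta),\qquad E=S-\Delta,\qquad e(X)=3\delta\sqrt{f(X)}.
\]
Then $\Phi(X)=(I+\eta S)X$ and
\begin{equation}\label{eq:hess}
\nabla^2f(X)[H,H]=\tfrac12\norm{\cA(XH^\top+HX^\top)}^2-\inner S{HH^\top}.
\end{equation}
A polynomial has finitely many critical values. After increasing $\delta$ slightly, we may therefore assume that $0<\delta\le1/(24m\sqrt r)$ and that $4e(Z)\ne g_k$ whenever $Z$ is critical and $g_k>0$.

If $\rank X\le r$, then $\rank\Delta\le2r$. Polarization in the RIP gives $|u^\top Eu|\le\delta\norm\Delta_F$ for unit vectors $u$. Since $(1-\delta)\norm\Delta_F^2\le4f(X)\le4r\norm\Delta^2$, we obtain
\begin{equation}\label{eq:E}
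\norm E\le e(X)\le\frac{\norm\Delta}{8m}\qquad(\rank X\le r).
\end{equation}

\paragraph{The implicit region.} For $1\le k\le r$, split $X$ into its first $k$ rows $X_1$ and its remaining rows $X_2$. Define
\[
\cC_k=\{X:\norm{X_2w}\le\norm{X_1w}\text{ for all }w\}=\{X:X_2=KX_1\text{ for some }K\text{ with }\norm K\le1\}.
\]
These sets are closed and increasing in $k$, and members of $\cC_k$ have rank at most $k$. We take
\[
\cM=\bigcup_{k\le r:\ g_k>0}\{X\in\cC_k:4e(X)\le g_k\}.
\]
Thus a cone is admitted once the measurement error has fallen below the corresponding spectral gap. By the RIP, $\cM$ is compact, and it contains $\cX^\star$. It also contains $0$, because $4e(0)\le\sigma_1/(2m)$ and $\max_kg_k\ge\sigma_1/m$. We let $\tau=1$ and take $L$ and $\rho$ to be Lipschitz constants on a ball containing $\cN(1)$. None of these objects depends on $\eta$.

The function $\psi_k(X)=\min_{\norm K\le1}\norm{X_2-KX_1}_F$ vanishes on $\cC_k$ and is $\sqrt2$-Lipschitz. Replacing $X_2$ by $KX_1$ produces a point of $\cC_k$. Hence
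\begin{equation}\label{eq:gauge}
\dist(X,\cC_k)\le\psi_k(X)\le\sqrt2\dist(X,\cC_k).
\end{equation}

\begin{lemma}\label{lem:cone}
There is a constant $C_1$, independent of $\eta$, such that for small $\eta$ the following holds. If $X\in\cN(1)$ and $\varrho:=2\norm E+C_1(\psi_k(X)+\eta)\le g_k$, then
\[
\psi_k(\Phi(X))\le\big(1+\eta(\sigma_{k+1}+\varrho)\big)\psi_k(X).
\]
\end{lemma}

\begin{proof}
Write $\Theta^\star=\operatorname{diag}(\Sigma_1,\Sigma_2)$ with $\Sigma_1$ of size $k$, and let $K$ attain $\psi=\psi_k(X)$. Put $J=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$ and $\Pi=[-K\ \ I]$. Both have norm at most $\sqrt2$. Since $\norm{\Pi X}_F=\psi$, we have $\Pi S=\Pi\Theta^\star+\Pi E+O(\psi)$. Here and below, the implied constants are uniform on $\cN(1)$.

The column space of $(I+\eta S)J$ is the graph of
\begin{align*}
K_+&=\big(K+\eta(SJ)_2\big)\big(I+\eta(SJ)_1\big)^{-1}=K+\eta\Pi SJ+O(\eta^2)\\
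&=K(I-\eta\Sigma_1)+\eta\Sigma_2K+\eta\Pi EJ+O(\eta\psi+\eta^2).
\end{align*}
For $C_1$ large enough, $\norm{K_+}\le1-\eta g_k+\eta\varrho\le1$.

Let $\Pi_+=[-K_+\ \ I]$. The matrix $\Pi_+(I+\eta S)$ vanishes on $\col J=\ker\Pi$, so it equals $Q\Pi$ for some $Q$. Comparing the last $n-k$ columns gives
\[
Q=I+\eta\Sigma_2+\eta\Pi E\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]+O(\eta\psi+\eta^2).
\]
Thus $\psi_k(\Phi(X))\le\norm{\Pi_+\Phi(X)}_F\le\norm Q\,\psi\le(1+\eta(\sigma_{k+1}+\varrho))\psi$.
\end{proof}

\paragraph{Closure under GD updates.} Take $\eta\le1/L$ so small that $\eta\norm{\nabla f}_F\le1$ on $\cM$ and that $C_1\eta\le g_k/4$ for all positive gaps. Let $X\in\cC_k$ with $4e(X)\le g_k$ and $g_k>0$. By \eqref{eq:E} and Lemma~\ref{lem:cone}, $\psi_k(\Phi(X))=0$. By the descent lemma, $e(\Phi(X))\le e(X)$. So $\Phi(X)\in\cM$. The same argument applies to every smaller stepsize, which proves Assumption~\ref{as:closure}.

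\paragraph{Bounding the local deviation rate.}

\begin{proposition}\label{prop:saddles}
For small $\eta$, every critical point $Z\in\cM\setminus\cX^\star$ satisfies $\mu(Z)<\frac78\norm\Delta\le\lambda(Z)$, where $\Delta=\Theta^\star-ZZ^\top$.
\end{proposition}

\begin{proof}
We first bound $\lambda(Z)$. Let $P$ be the projector onto $(\col Z)^\perp$. Since $SZ=0$, we have $S=PSP=P(\Theta^\star+E)P\succeq-\norm EI$. By \eqref{eq:E}, $\norm S\ge\frac78\norm\Delta>\sqrt2\norm E$. Hence $\norm S$ is an eigenvalue of $S$, with a unit eigenvector $u$ orthogonal to $\col Z$.

Suppose that $\rank Z=r$, and split vectors after the first $r$ entries. As $Z\in\cC_r$, the space $\col Z$ is the graph of some $K$ with $\norm K\le1$. Then $u_1=-K^\top u_2$, so $\norm{u_2}\ge1/\sqrt2$. The last $n-r$ entries of $Su=\Theta^\star u+Eu$ give $\norm S\,u_2=(Eu)_2$. This contradicts $\norm S>\sqrt2\norm E$. Therefore $\rank Z<r\le r'$, and some unit vector $w$ satisfies $Zw=0$. Taking $H=uw^\top$ in \eqref{eq:hess} gives $\lambda(Z)\ge\norm S\ge\frac78\norm\Delta$.

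We now bound $\mu(Z)$. We have $e(Z)>0$. Let $k$ be the largest index with $4e(Z)\le g_k$; by our choice of $\delta$, this inequality is strict. Because the cones are nested, $\cM$ coincides with $\cC_k$ near $Z$. So $\dist(\cdot,\cM)=\dist(\cdot,\cC_k)$ on a smaller neighborhood.

If $k<r$, all gaps after the $k$-th are below $4e(Z)$. Summing them gives $\sigma_{k+1}\le4re(Z)$, and $\sigma_r=g_r$ gives $\sigma_{k+1}\le4\kappa e(Z)$. Thus $\sigma_{k+1}\le4me(Z)$, which also holds for $k=r$. Lemma~\ref{lem:cone} applies at all $X$ close to $Z$. Letting the neighborhood shrink, and using $\Phi(Z)=Z$, \eqref{eq:gauge} and \eqref{eq:E}, we get
\[
\mu(Z)\le(4m+2)e(Z)+C_1\eta\le\tfrac34\norm\Delta+C_1\eta.
\]
Finally, $\norm\Delta\ge\sqrt{f(Z)/r}$, and $f$ has finitely many positive critical values. For small $\eta$, we therefore have $C_1\eta<\norm\Delta/8$ at all these points simultaneously.
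\end{proof}

\paragraph{Establishing linear convergence.}

\begin{proof}[Proof of Theorem~\ref{thm:ms}]
Proposition~\ref{prop:saddles} gives $\cX_\cM=\cX^\star$, and it gives \eqref{eq:star} for every tolerance. It remains to check Assumption~\ref{as:land}, which we do by the usual Procrustes argument \cite{TBS16}.

Write $\Theta^\star=YY^\top$ with $Y\in\bR^{n\times r}$, and let $X\in\cM$ be within a small distance $\zeta$ of $\cX^\star$. Then $X$ and $X^\top Y$ have rank $r$. The nearest point of $\cX^\star$ is $X^\star=YO^\top$, where $O$ is the polar factor of $X^\top Y$. The rows of $H=X-X^\star$ lie in $\col O$, and $H^\top X^\star$ is symmetric. Hence
\[
\norm{X^\star H^\top+HX^{\star\top}}_F^2=2\norm{HX^{\star\top}}_F^2+2\norm{H^\top X^\star}_F^2\ge2\sigma_r\norm H_F^2.
\]
By \eqref{eq:hess}, the RIP, and Taylor's theorem, for small $\zeta$,
\[
\inner{\nabla f(X)}H\ge(1-\delta)\sigma_r\norm H_F^2-\frac\rho2\norm H_F^3\ge\frac{\sigma_r}4\norm H_F^2+\frac{\sigma_r}{4L^2}\norm{\nabla f(X)}_F^2.
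\]
This is the regularity property with $\alpha=\sigma_r/2$ and $\beta=2L^2/\sigma_r$. On the compact set $\{X\in\cM:\dist(X,\cX^\star)\ge\zeta\}$, the continuous function $\max\{\norm{\nabla f}_F,\lambda\}$ is positive, and so it is bounded away from zero. This is the strict saddle property. Theorem~\ref{thm:linear}(b) now applies.
\end{proof}

\paragraph{Sample complexity.} For Gaussian measurements, the RIP hypothesis holds with high probability from $O(nr/\delta^2)=O(nr^2\min\{\kappa,r\}^2)$ samples \cite{CP11}. The corresponding counts are $\tilde O(nr^5\kappa^{10})$ in \cite{MLF25} and $O(nr^2\kappa^4)$ in \cite{DQJ22,Win23}.

\paragraph{Iteration complexity.} Those papers bound the stepsize and the number of iterations explicitly in $n$, $r$, and $\kappa$. Theorem~\ref{thm:ms} does not. It improves their RIP conditions, and the dependence on $\epsilon$ in \cite{MLF25}, but it makes no claim of a running time polynomial in the other parameters.

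\section{Conclusion}

In the worst case, infinitesimal perturbations cost two logarithmic factors in the iteration count and one in the admissible deviation rate. For a fixed analytic objective with a compact implicit region, increasing radii give an iteration count logarithmic in the target distance to the region. They require only that escape be faster than deviation at the saddle points. Two questions remain.

\paragraph{Explicit constants.} Our bound for graded IPGD grows like $\theta^{-n_1}$, where $n_1$ bounds the number of rounds. We do not know whether the RIP condition of Theorem~\ref{thm:ms} permits an iteration count polynomial in $r$, $\kappa$, and $\log n$.

\paragraph{The RIP threshold.} The factor $\min\{\kappa,r\}$ is the cost of locating a spectral gap of $\Theta^\star$. It is open whether $\delta=O(1/\sqrt r)$ suffices for all condition numbers.

\begin{thebibliography}{99}
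\small
\bibitem{AMA05} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 2005.
\bibitem{AL18} Z. Allen-Zhu and Y. Li. Neon2: Finding local minima via first-order oracles. \emph{NeurIPS}, 2018.
\bibitem{Bak11} Y. Bakhtin. Noisy heteroclinic networks. \emph{Probab. Theory Related Fields}, 2011.
\bibitem{CP11} E. J. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{DQJ22} L. Ding, Z. Qin, L. Jiang, J. Zhou, and Z. Zhu. A validation approach to over-parameterized matrix and image recovery. arXiv:2209.10675, 2022.
\bibitem{DJL17} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. \emph{NeurIPS}, 2017.
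\bibitem{JGN17} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
\bibitem{JNG21} C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. \emph{J. ACM}, 2021.
\bibitem{Jos23} C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. \emph{Math. Program.}, 2023.
\bibitem{LMZ18} Y. Li, T. Ma, and H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. \emph{COLT}, 2018.
\bibitem{LLL21} Z. Li, Y. Luo, and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. \emph{ICLR}, 2021.
\bibitem{Loj63} S. {\L}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, 1963.
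\bibitem{MLF25} J. Ma, G. Liang, and S. Fattahi. Understanding the implicit regularization of gradient descent in over-parameterized models. arXiv:2505.17304, 2025.
\bibitem{Nei87} A. I. Neishtadt. Persistence of stability loss for dynamical bifurcations I. \emph{Differential Equations}, 1987.
\bibitem{SER17} M. Simchowitz, A. El Alaoui, and B. Recht. On the gap between strict-saddles and true convexity: An $\Omega(\log d)$ lower bound for eigenvector approximation. arXiv preprint, 2017.
\bibitem{SS21} D. St\"oger and M. Soltanolkotabi. Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction. \emph{NeurIPS}, 2021.
\bibitem{TBS16} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. \emph{ICML}, 2016.
\bibitem{Win23} J. S. Wind. Implicit regularization makes overparameterized asymmetric matrix sensing robust to perturbations. arXiv:2309.01796, 2023.
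\bibitem{ZL21} C. Zhang and T. Li. Escape saddle points by a simple gradient-descent based algorithm. \emph{NeurIPS}, 2021.
\end{thebibliography}

\end{document}
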